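# Learning Differential Parameters When Everything Else Is Changing Too

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct estimators of the differential parameter tolerate a dense baseline, but their sample size grows with the total number of changing parameters. We show that continuous time removes this dependence. Let the precision matrix of a Gaussian graphical model move linearly in time, with spectrum in $[\ell,u]$, and let each changing edge have slope at least $\epsilon$. Then $\exp\{(\beta+o(1))/\epsilon\}\log d$ samples recover the differential graph on $d$ nodes, however many edges change and even if arbitrarily many hidden nodes drift as well. We find the optimal constant $\beta$ in closed form. It is also optimal without hidden nodes once $d$ is large. We further give simultaneous confidence intervals, a convex estimator that needs $e^{O(1/\epsilon)}\log d$ samples, and a proof that no fixed number of time points gives such a guarantee.

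## 1 Introduction

When a distribution drifts, the way it changes is often simpler than the distribution itself. Williams, Wang, Ying, Liu and Kolar (2025) use this to estimate the differential parameter, the time derivative of the natural parameter, by time score matching. Their error bound does not involve the sparsity of the baseline.

The bound does involve the total number of changing parameters, and every changing variable must be recorded. The same holds for the sparse direct methods that compare two time points (Zhao et al., 2014; Liu et al., 2017). For a chain of changing edges, as in the simulations of Williams et al., these guarantees need more samples than there are nodes.

We therefore ask whether the differential parameter is local. *Can the change on one edge be learned without paying for the changes elsewhere, including changes that are never observed?*

For linearly drifting Gaussian graphical models the answer is yes, and we determine the price. If the spectrum stays in $[\ell,u]$ for $t\in[-1,1]$, the optimal sample size for finding all edges of slope at least $\epsilon$ is

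$$
\exp\Big\{\frac{\beta+o(1)}{\epsilon}\Big\}\log d,\qquad 
\beta=\frac{2\pi\,(\sqrt u-\sqrt\ell)^2}{\operatorname{agm}\!\big(1,\frac{u+\ell}{u-\ell}\big)},\tag{1}
$$

where agm is the arithmetic–geometric mean. For example, $\beta\approx0.58$ when $(\ell,u)=(1,2)$. The lower bound holds for every $d\ge2$ if hidden nodes are allowed, and for $d\ge e^{3\beta/\epsilon}$ if they are not. To our knowledge, no earlier method recovers an unrestricted number of changes from $O(\log d)$ samples under an unrestricted well-conditioned baseline.

## 2 Background

We need two facts about a time-varying Gaussian law $q_t=\mathcal N(0,\Sigma(t))$ with precision matrix $\Theta(t)=\Sigma(t)^{-1}$.

### 2.1 Time Score Matching

The time score is linear in the differential parameter:
$$\partial_t\log q_t(x)=-\tfrac12\big\langle\partial_t\Theta(t),\,xx^\top-\Sigma(t)\big\rangle .$$
Williams et al. fit this expression under a nonnegative weight $g(t)$ that vanishes at both ends of the time interval. Integration by parts then moves the time derivative onto $g$. We keep this device but let $g$ change sign.

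### 2.2 Marginal Models

For a set $S$ of nodes with complement $U$, the precision matrix of $x_S$ is
$$K_S(t)=\Sigma_{SS}(t)^{-1}=\Theta_{SS}(t)-\Theta_{SU}(t)\,\Theta_{UU}(t)^{-1}\,\Theta_{US}(t).\tag{2}$$
A small marginal is cheap to estimate. However, a dense baseline carries the changes inside $U$ into $\partial_tK_S$, so the marginal model shows spurious changes.

## 3 Formulation and Motivation

There are $d\ge2$ observed nodes and any finite number of hidden nodes, possibly none. We observe $n$ independent pairs $(t_i,x_i)$. The time $t_i$ is uniform on $[-1,1]$, and $x_i\in\mathbb R^d$ is the observed part of a draw from $q_{t_i}$. Fix known constants $0<\ell<u$.

**Assumption 3.1.** For $t\in[-1,1]$, the precision matrix of all nodes satisfies
$$\Theta(t)=\Theta_0+t\Delta,\qquad \ell I\preceq\Theta(t)\preceq uI,\qquad \Delta=\begin{pmatrix}A&0\\0&A_H\end{pmatrix},$$
where $A$ is the block of the observed nodes.

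Thus the couplings between observed and hidden nodes are arbitrary but constant, and $\Theta_0$ and $A_H$ may be dense. The target is $A$. The *differential graph* joins $j\ne k$ when $A_{jk}\ne0$. Put
$$M=(\sqrt u-\sqrt\ell)^2,\qquad \Lambda=\frac{u-\ell}{u+\ell},\qquad b=\frac{\pi\Lambda}{2\operatorname{agm}(1,\Lambda)},$$
so that $\beta=4Mb$.

### 3.1 Modeling the Other Changes by One Measure

Our starting point is that all the other changes enter a marginal through a single measure of bounded mass.

**Proposition 3.2.** *Let a set $S$ of observed nodes contain $j$, $k$ and their neighbours in the differential graph. There is a signed measure $\mu$ on $[-\Lambda,\Lambda]$, of total variation at most $M$, such that*
$$K_S(t)_{jk}=(\Theta_0)_{jk}+tA_{jk}-\int\frac{d\mu(\lambda)}{1-\lambda t}.\tag{3}$$

The proof is in Appendix B. The integral stays bounded as $t\to i\infty$, so $A_{jk}$ is the slope of $K_S(t)_{jk}$ at infinity. Taking $S$ to be all observed nodes shows that $A$ is identified whatever the hidden nodes do. The observed block of $\Theta_0$ is not identified.

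## 4 Estimator of Differential Parameters

### 4.1 Signed Weighting Functions

For a bounded function $\omega$ on $[-1,1]$, define
$$h_\omega(\lambda)=\int_{-1}^1\frac{\omega(t)}{1-\lambda t}\,dt,\qquad J_S=\int_{-1}^1\omega(t)K_S(t)\,dt .$$
Suppose that $h_\omega(0)=0$ and $h_\omega'(0)=1$. Then $g(t)=\int_t^1\omega$ vanishes at $\pm1$ and has integral one, and $J_S=\int g\,\partial_tK_S\,dt$ is a weighted average of the marginal differential parameter. For $S$ as in Proposition 3.2,
$$\big|(J_S)_{jk}-A_{jk}\big|=\Big|\int h_\omega\,d\mu\Big|\le M\max_{|\lambda|\le\Lambda}|h_\omega(\lambda)|.\tag{4}$$
Since $h_\omega(\lambda)=\lambda\int g(t)(1-\lambda t)^{-2}dt$, every nonnegative $g$ has $h_\omega(\Lambda)\ge\Lambda/4$. Oscillating weights make (4) arbitrarily small, at the cost of a large norm. Throughout, $C$ and $c$ denote positive constants depending only on $\ell$ and $u$.

**Lemma 4.1.** *For every $\xi\ge1$ there are explicit weights $\omega_1,\omega_2$ such that:*

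*(a) $h_{\omega_1}(0)=0$, $h_{\omega_1}'(0)=1$, $|h_{\omega_1}|\le1/\xi$ on $[-\Lambda,\Lambda]$, and $\|\omega_1\|_\infty\le Ce^{b\xi}$;*

*(b) $h_{\omega_2}(0)=1$, $0\le h_{\omega_2}(\lambda)\le\min\{1,(\xi\lambda)^{-2}\}$ on $(-1,1)$, and $\|\omega_2\|_\infty\le Ce^{3.6\xi}$.*

The weights are constructed in Appendix C.

### 4.2 Sample Approximation

Write $T=n/\log d$ and assume that $n$ is even, discarding one sample if needed. Divide $[-1,1]$ into $m=\lceil T^{1/4}\rceil$ equal bins. For $t$ in the bin $I$, put
$$\tilde\Sigma(t)=\frac{2m}{n}\sum_{i\le n/2}\mathbf 1\{t_i\in I\}\,x_ix_i^\top .$$
Clip the eigenvalues of $\tilde\Sigma_{SS}(t)$ to $[1/u,1/\ell]$ and call the inverse $\tilde K_S(t)$. We estimate $J_S$, for $\omega=\omega_1$, by
$$\hat J_S=\frac4n\sum_{i>n/2}\omega_1(t_i)\Big[2\tilde K_S(t_i)-\tilde K_S(t_i)\,x_{i,S}x_{i,S}^\top\,\tilde K_S(t_i)\Big].\tag{5}$$
The bracket is the one-step correction of Janková and van de Geer (2015).

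## 5 High-dimensional Differential Parameter Inference and Estimation

The neighbours of $j$ and $k$ are unknown. But (4) survives when $S$ is enlarged, so a candidate set can be tested against its supersets.

> **Algorithm 1 (confidence intervals).** Input: a degree bound $\kappa\ge1$ and $\xi\ge1$. Put $\rho=M/\xi+1/\xi^2$. For each pair $(j,k)$:
>
> 1. Call a number $\alpha$ *admissible* if there is a set $S\ni j,k$ with $|S|\le2\kappa+2$ such that $|(\hat J_{S'})_{jk}-\alpha|\le\rho$ for all $S'\supseteq S$ with $|S'|\le4\kappa+4$.
> 2. Return the convex hull $\mathcal I_{jk}$ of the admissible numbers.

This takes time $n\,d^{O(\kappa)}$. Our second algorithm avoids the search. It rests on the identity $\int\omega_2(t)\Sigma(t)(\Theta_0+t\Delta)\,dt=I$, in which the unknown baseline is replaced by a norm constraint. For this algorithm we rescale the data so that $u=1$.

> **Algorithm 2 (convex estimator).** Input: $s\ge1$ and $\xi\ge1$. Put $\zeta=(s\xi)^{-2}$.
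>
> 1. Compute $\tilde Q=\frac2n\sum_i\omega_2(t_i)x_ix_i^\top$ and $\hat P=\frac2n\sum_it_i\,\omega_2(t_i)x_ix_i^\top$.
> 2. Find $\hat Q\succeq0$ with $\|\hat Q-\tilde Q\|_{\max}\le\zeta^2/2$.
> 3. For each $j$, find $\alpha,z\in\mathbb R^d$ with
> $$\|\alpha\|_1\le s,\quad \|\hat Q^{1/2}\alpha\|_2\le 2/\xi,\quad\|z\|_2\le1,\quad\|e_j-\hat P\alpha-\hat Q^{1/2}z\|_\infty\le2\zeta,$$
> and return $\alpha$ as the estimate $\hat A_j$ of the column $A_j$.

Algorithm 2 solves one semidefinite and $d$ second-order cone feasibility problems, each of size polynomial in $d$.

## 6 Theoretical Analysis

Assumption 3.1 holds throughout. Notation is collected in Appendix A.

### 6.1 Finite-sample Coverage of Algorithm 1

**Theorem 6.1.** *Suppose that the differential graph has maximum degree at most $\kappa$, that $T\ge3$, and that $T\ge C\kappa^4\xi^4e^{2b\xi}\log^2T$. Every $\mathcal I_{jk}$ has length at most $2\rho$. With probability at least $1-1/T$, we have $A_{jk}\in\mathcal I_{jk}$ for all $j,k$.*

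The proof is in Appendix D.

**Remarks.** The number of changing edges and the number of hidden nodes do not appear. Unlike the debiased estimator of Williams et al., the intervals need no sparse inverse Hessian.

### 6.2 Finite-sample Estimation Error of Algorithm 2

**Theorem 6.2.** *Let $u=1$, $\max_j\|A_j\|_1\le s$ and $0<\gamma<1$. If $n\ge Cs^8e^{8\xi}\log(d/\gamma)$, then with probability at least $1-\gamma$ the programs are feasible and every solution satisfies*
$$\max_j\|\hat A_j-A_j\|_2\le7/\xi .$$

The proof is in Appendix E.

**Remarks.** Suppose that all edges have $|A_{jk}|\ge\epsilon$, where $\epsilon\le1$. Since $\|A\|_{\rm op}\le1/2$, we get $\|A_j\|_1\le\frac12+\frac1{4\epsilon}\le1/\epsilon$ with no sparsity assumption. Take $s=1/\epsilon$ and $\xi=15/\epsilon$, and threshold at $\epsilon/2$. This recovers the differential graph from $e^{O(1/\epsilon)}\log(d/\gamma)$ samples.

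### 6.3 The Optimal Sample Size

Let $\mathcal G(d,\epsilon)$ be the class of models in which every edge of the differential graph has $|A_{jk}|\ge\epsilon$. Let $\mathcal G_0(d,\epsilon)$ be the subclass without hidden nodes. A procedure *succeeds* on a class if it returns the differential graph with probability at least $2/3$ under every member. Write $n^*(d,\epsilon)$ and $n_0^*(d,\epsilon)$ for the least sample sizes at which some procedure succeeds on these two classes.

**Theorem 6.3.** *As $\epsilon\to0$, uniformly in $d\ge2$,*
$$n^*(d,\epsilon)=\exp\{(\beta+o(1))/\epsilon\}\,\log d .$$
*The same formula holds for $n_0^*(d,\epsilon)$, uniformly in $d\ge e^{3\beta/\epsilon}$.*

**Theorem 6.4.** *Let $T=n/\log d\to\infty$, $\kappa\ge1$ and $\log\kappa=o(\log T)$. Over the models whose differential graph has maximum degree at most $\kappa$,*
$$\inf_{\hat A}\ \sup\ \mathbb E\,\|\hat A-A\|_{\max}=\frac{\beta/2+o(1)}{\log(n/\log d)} .$$
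*If $d\ge n^3$, the same holds over the models without hidden nodes.*

Both theorems are proved in Appendix F.

**Remarks.** The midpoints of the intervals of Algorithm 1 attain this risk, including its constant. The two settings share the constant because, in high dimension, a hidden node can be concealed in a random direction among observed nodes.

### 6.4 The Need for Many Time Points

**Theorem 6.5.** *Suppose instead that all observations are taken at $m\le c/\epsilon$ prescribed times in $[-1,1]$. Then no procedure succeeds on $\mathcal G(d,\epsilon)$ at any sample size. Success on $\mathcal G_0(d,\epsilon)$ requires $n\ge c\sqrt{d/m^3}$.*

The proof is in Appendix F.5.

**Remarks.** For small fixed $\epsilon$, the continuous design needs $O(\log d)$ samples, while a design with few time points needs polynomially many.

## 7 Related Works

### 7.1 Estimating Changes Directly

The closest work is that of Williams et al. (2025), from which we take the linear path, the dense baseline and the sampling design. They cover general bounded sufficient statistics, with an $\ell_2$ error proportional to $(s_{\rm tot}\log d/n)^{1/2}$ in pairwise models with $s_{\rm tot}$ changes. The two-sample guarantees of Zhao et al. (2014), Yuan et al. (2017), Liu et al. (2017) and Kim et al. (2021) also depend on $s_{\rm tot}$. These rates are better than ours when all nodes are observed and $n$ is large compared with $s_{\rm tot}\log d$. Other methods assume that the individual precision or covariance matrices are sparse or approximately sparse (Zhou et al., 2010; Wang et al., 2018; Fattahi and Gómez, 2021).

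### 7.2 Estimating Models with Hidden Nodes

Chandrasekaran et al. (2012) separate the effect of hidden nodes by assuming that it has low rank and is incoherent. Na et al. (2021) do the same for the difference of two models, using at least of order $d\log d$ samples. They allow the couplings to the hidden nodes to change. We keep those couplings constant and use a linear path, but need neither low rank nor incoherence.

### 7.3 Sources of the Techniques

Reading a coefficient from behaviour at infinity, at a logarithmic rate, appears in deconvolution (Butucea and Matias, 2005). The cost of analytic extrapolation is studied by Demanet and Townsend (2019). Our elliptic version of Chebyshev polynomials is of a classical kind (Akhiezer, 1990), and Lemma F.2 is modelled on the interpolation formulas behind Bernstein's inequality (Boas, 1954). Testing a set against its supersets follows Misra et al. (2020). Algorithm 2 borrows columnwise moment constraints from Cai et al. (2011) and the semidefinite correction from Datta and Zou (2017). The mixture arguments are in the style of Ingster and Suslina (2003).

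## 8 Limitations and Future Works

The results rely on exact linearity of the precision path, because they extrapolate it. They are proved only for Gaussian models, and we report no experiments. The sharp exponent is attained by a search over subsets, while the convex estimator has a much larger one. It remains open whether a convex method attains $\beta$, and whether Ising models satisfy an analogue of (1).

## A Notations

We write $\|\cdot\|_{\max}$ for the largest absolute entry and $\|v\|_Q=(v^\top Qv)^{1/2}$ for $Q\succeq0$. Vectors indexed by observed nodes are padded with zeros when needed. TV denotes total variation distance.

We use Bernstein's inequality in the following form (Vershynin, 2018, Theorem 2.8.1). An average of $n$ independent variables of sub-exponential norm at most $V$ is within $CV(\sqrt{y/n}+y/n)$ of its mean with probability at least $1-2e^{-y}$. It applies to bounded multiples of products of two variables that, given $t$, are centered Gaussians of bounded variance.

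## B Proof of Proposition 3.2

Let $U$ consist of all nodes outside $S$, observed or hidden. If $U$ is empty, take $\mu=0$. Otherwise put
$$H=(\Theta_0)_{UU},\qquad G_U=-H^{-1/2}\Delta_{UU}H^{-1/2},\qquad y_j=H^{-1/2}(\Theta_0)_{Uj}.$$
Rows $j$ and $k$ of $\Delta_{SU}$ vanish. Hence (2) gives
$$K_S(t)_{jk}=(\Theta_0)_{jk}+tA_{jk}-y_j^\top(I-tG_U)^{-1}y_k .$$
Diagonalizing $G_U$ yields (3), with $\mu$ carried by the spectrum of $G_U$. By Cauchy–Schwarz its total variation is at most $\|y_j\|_2\|y_k\|_2$.

For a unit vector $v$, both numbers $v^\top\Theta_0v\pm v^\top\Delta v$ lie in $[\ell,u]$. Therefore $|v^\top\Delta v|\le\Lambda\,v^\top\Theta_0v$, and so $\|G_U\|_{\rm op}\le\Lambda$.

It remains to show that $\|y_j\|_2^2\le M$, which is the inequality of Shisha and Mond (1967). The spectral bounds give $\Theta_0+u\ell\,\Theta_0^{-1}\preceq(u+\ell)I$. Also $K_S(0)_{jj}\ge1/\tau$, where $\tau=\Sigma(0)_{jj}$. Thus
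$$\|y_j\|_2^2=(\Theta_0)_{jj}-K_S(0)_{jj}\le u+\ell-u\ell\tau-1/\tau\le u+\ell-2\sqrt{u\ell}=M.\qquad\square$$

## C Proof of Lemma 4.1

**From analytic functions to weights.** Let $\mathcal D=\mathbb C\setminus\{\lambda\in\mathbb R:|\lambda|\ge1\}$. Suppose that $h$ is analytic on $\mathcal D$, real on $(-1,1)$, continuous up to each side of the slits, and that $|h(\lambda)|\le V/(1+|\lambda|)$. Cauchy's formula and the substitution $x=1/t$ give
$$h(\lambda)=\frac1\pi\int_{|x|\ge1}\frac{\operatorname{Im}h(x+i0)}{x-\lambda}\,dx=\int_{-1}^1\frac{\omega(t)}{1-\lambda t}\,dt,\qquad\omega(t)=\frac{\operatorname{Im}h(1/t+i0)}{\pi t}.\tag{6}$$
So $h=h_\omega$ with $\|\omega\|_\infty\le V/\pi$.

On $\mathcal D$, let $w=\sqrt{1-\lambda^2}$ with $\operatorname{Re}w>0$, and let $\psi=4w/(1+w)^2$. Then $\psi(0)=1$, and $0\le\psi\le1$ on $(-1,1)$. Moreover $|\psi|\le4|w|/(1+|w|^2)\le C/(1+|\lambda|)$ on $\mathcal D$.

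**Part (a).** The Schwarz–Christoffel integral
$$Z(\lambda)=\int_0^\lambda\frac{dx}{\sqrt{(1-x^2/\Lambda^2)(1-x^2)}}\tag{7}$$
maps the upper half-plane conformally onto the rectangle $\{|\operatorname{Re}Z|<a,\ 0<\operatorname{Im}Z<b\}$, where $a=Z(\Lambda)$. It extends continuously to the boundary. It sends $[-\Lambda,\Lambda]$ to the bottom side, $\pm[\Lambda,1]$ to the vertical sides, and the slits to the top side. The height is the constant $b$ of Section 3 by Gauss's formula:
$$\int_\Lambda^1\frac{\Lambda\,dx}{\sqrt{(x^2-\Lambda^2)(1-x^2)}}=\int_0^{\pi/2}\frac{\Lambda\,d\varphi}{\sqrt{\cos^2\varphi+\Lambda^2\sin^2\varphi}}=\frac{\pi\Lambda}{2\operatorname{agm}(1,\Lambda)} .$$

Increasing $\xi$ by less than $\pi/a$ affects only the constant $C$, so assume that $\cos(\xi a)=0$. Then $\sin(\xi Z)$ is real on $(-1,1)$, and it extends to $\mathcal D$ by reflection. Its modulus is at most $e^{b\xi}$ on $\mathcal D$ and at most $1$ on $[-\Lambda,\Lambda]$. Since $Z(0)=0$ and $Z'(0)=1$, applying (6) to $h=\psi\sin(\xi Z)/\xi$ proves (a).

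**Part (b).** Let $y=\lambda/(1+w)$. Since $y^2=(1-w)/(1+w)$, we have $|y|<1$ on $\mathcal D$. Take an odd integer $m\in[2\xi,2\xi+2)$. Up to sign, $\sin(m\arcsin y)$ is the Chebyshev polynomial of degree $m$, whose modulus on the unit circle is at most $(1+\sqrt2)^m$. Put
$$h=\psi\cdot\Big(\frac{\sin(m\arcsin y)}{my}\Big)^2 .$$
By the maximum principle, $|h|\le|\psi|(1+\sqrt2)^{2m}\le C|\psi|e^{3.6\xi}$ on $\mathcal D$. Also $h(0)=1$. On $(-1,1)$ we have $0\le h\le\min\{1,(my)^{-2}\}$ and $m|y|\ge\xi|\lambda|$. Now apply (6). $\square$

## D Proof of Theorem 6.1

**Lemma D.1.** *If $T\ge3$, then with probability at least $1-1/T$, every $S$ with $|S|\le4\kappa+4$ satisfies*
$$\|\hat J_S-J_S\|_{\max}\le C\kappa^2\|\omega_1\|_\infty T^{-1/2}\log T .$$

*Proof.* The mean of $\tilde\Sigma(t)$ is the average of the observed covariance over a bin. Since $\|\partial_t\Sigma\|_{\rm op}\le u/\ell^2$, its bias is at most $C/m$. Apply Bernstein's inequality with $V=Cm$ and $y=\log(4md^2T)\le C\log d\log T$. With probability at least $1-1/(2T)$, every entry of $\tilde\Sigma(t)$, at every $t$, has error at most
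$$C/m+Cm\sqrt{\log T/T}\le CT^{-1/4}\sqrt{\log T}.$$
Clipping is the Frobenius projection onto a convex set that contains $\Sigma_{SS}(t)$. On this event, therefore, $\|\tilde K_S-K_S\|_{\rm op}\le C\kappa T^{-1/4}\sqrt{\log T}$.

Condition on the first half of the sample. The mean of (5) is then
$$J_S-\int\omega_1\,(\tilde K_S-K_S)\,\Sigma_{SS}\,(\tilde K_S-K_S)\,dt,$$
and the integral obeys the claimed bound. Since $\|\tilde K_S\|_{\rm op}\le u$, the entries of the summands in (5) have sub-exponential norm at most $C\|\omega_1\|_\infty$. There are at most $(d+1)^{4\kappa+6}$ entries in all. Bernstein's inequality with $y=C\kappa\log d\log T$ bounds all their deviations by $C\kappa\|\omega_1\|_\infty T^{-1/2}\log T$, with probability at least $1-1/(2T)$. $\square$

*Proof of the theorem.* Let $\alpha_1,\alpha_2$ be admissible through sets $S_1,S_2$. Both are within $\rho$ of $(\hat J_{S_1\cup S_2})_{jk}$, which bounds the length.

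By Lemma 4.1(a) and the condition on $T$, the error in Lemma D.1 is at most $\xi^{-2}$. Let $S$ consist of $j$, $k$ and their neighbours. By (4), on the event of the lemma, $|(\hat J_{S'})_{jk}-A_{jk}|\le M/\xi+\xi^{-2}$ for every $S'\supseteq S$ with $|S'|\le4\kappa+4$. So $A_{jk}$ is admissible. $\square$

## E Proof of Theorem 6.2

**Population inequalities.** On all nodes, define
$$\bar Q=\int\omega_2\,\Sigma\,dt,\qquad\bar P=\int t\,\omega_2\,\Sigma\,dt,\qquad G=-\Theta_0^{-1/2}\Delta\Theta_0^{-1/2}.$$
Let $Q,P$ be the observed blocks of $\bar Q,\bar P$. We have $\bar Q=\Theta_0^{-1/2}h_{\omega_2}(G)\Theta_0^{-1/2}$ and $\|G\|_{\rm op}\le\Lambda$. Lemma 4.1(b) and $\Theta_0\preceq I$ give
$$\bar Q\succeq0,\qquad\Theta_0\bar Q\Theta_0\preceq I,\qquad\Delta\bar Q\Delta\preceq\xi^{-2}I .$$
Also $\bar Q\Theta_0+\bar P\Delta=I$, because $\int\omega_2=1$. For $y\in\mathbb R^d$ we have $\Delta y=Ay$. Cauchy–Schwarz for the form $\bar Q$ now gives, for all $v,y\in\mathbb R^d$,
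$$|v^\top y-v^\top PAy|=|v^\top\bar Q\Theta_0y|\le\|v\|_Q\|y\|_2,\tag{8}$$
and the bound on $\Delta\bar Q\Delta$ gives
$$\|Ay\|_Q\le\|y\|_2/\xi.\tag{9}$$

**Sampling error.** We have $\|\omega_2\|_\infty^2\zeta^{-4}\le Cs^8\xi^8e^{7.2\xi}\le Cs^8e^{8\xi}$. By Bernstein's inequality, with probability at least $1-\gamma$, both $\|\tilde Q-Q\|_{\max}$ and $\|\hat P-P\|_{\max}$ are at most $\zeta^2/2$. Work on this event. Step 2 is feasible, and $\|\hat Q-Q\|_{\max}\le\zeta^2$. Note that $\zeta s\le1/\xi\le1$. For all $v$ and all $\|\alpha\|_1\le s$, it follows that
$$\big|\|v\|_{\hat Q}-\|v\|_Q\big|\le\zeta\|v\|_1,\qquad|v^\top(\hat P-P)\alpha|\le\tfrac12\zeta\|v\|_1.\tag{10}$$

**Feasibility.** By (9) and (10), $\|A_j\|_{\hat Q}\le2/\xi$. By (8) with $y=e_j$ and by (10),
$$v^\top(e_j-\hat PA_j)\le\|v\|_{\hat Q}+2\zeta\|v\|_1\quad\text{for all }v.$$
The right side is the support function of the compact convex set $\{\hat Q^{1/2}z+r:\|z\|_2\le1,\ \|r\|_\infty\le2\zeta\}$. So $e_j-\hat PA_j$ lies in this set, and $\alpha=A_j$ is feasible.

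**Error.** Let $\alpha$ be any solution and put $\delta=\alpha-A_j$. Then $\|\delta\|_1\le2s$ and $\|\delta\|_Q\le3/\xi+1/\xi=4/\xi$. The last two constraints and (10) give
$$|v^\top(e_j-P\alpha)|\le\|v\|_Q+\tfrac72\zeta\|v\|_1 .$$
Combining this with (8) for $y=e_j$ yields $|v^\top P\delta|\le2\|v\|_Q+\frac72\zeta\|v\|_1$.

Take $v=A\delta$, for which $\|v\|_1\le2s^2$. By (9),
$$|\delta^\top PA\delta|\le2\|\delta\|_2/\xi+7/\xi^2 .$$
Finally, (8) with $v=y=\delta$ gives
$$\|\delta\|_2^2\le|\delta^\top PA\delta|+\|\delta\|_Q\|\delta\|_2\le6\|\delta\|_2/\xi+7/\xi^2 .$$
Hence $\|\delta\|_2\le7/\xi$. $\square$

## F Lower Bounds and Proofs of Theorems 6.3–6.5

### F.1 A Pair of Models on Two Observed Nodes

Let $\sigma=\sum_\nu\sigma_\nu\delta_{\lambda_\nu}$ be a signed measure with finitely many atoms in $(-\Lambda,\Lambda)$. Define
$$R(t)=t-\int\frac{d\sigma(\lambda)}{1-\lambda t},\qquad p(\lambda)=\sqrt{\frac{u\ell}{1-\lambda^2}},\qquad c_0=u+\ell-\sqrt{u\ell},\qquad E=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
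For each sign $\varsigma=\pm1$, build a model with one hidden node per atom:

- The observed block is $c_0I+\frac\epsilon2(1+\varsigma)\,tE$.
- The hidden block is diagonal, with entries $p(\lambda_\nu)(1-\lambda_\nu t)$.
- Hidden node $\nu$ is coupled to the observed pair by the vector $\sqrt{\epsilon\,p(\lambda_\nu)|\sigma_\nu|/2}\;(1,\ \varsigma\operatorname{sgn}\sigma_\nu)^\top$.

The slope $A_{12}$ is $\epsilon$ when $\varsigma=+1$ and $0$ when $\varsigma=-1$. By (2), the observed precision matrices are
$$K^\varsigma(t)=c_0I+\frac\epsilon2\Big(tE-\int\frac{d|\sigma|}{1-\lambda t}\,I\Big)+\varsigma\,\frac\epsilon2R(t)E.\tag{11}$$

The following functions are even, positive and continuous on $(-\Lambda,\Lambda)$:
$$\phi_+(\lambda)=\frac{p(\lambda)}{u-p(\lambda)(1+|\lambda|)},\qquad\phi_-(\lambda)=\frac{p(\lambda)}{p(\lambda)(1-|\lambda|)-\ell}.$$

**Lemma F.1.** *Both models satisfy Assumption 3.1 if, for $\phi=\phi_+$ and $\phi=\phi_-$,*
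$$\epsilon+\frac\epsilon2\Big(\int\phi\,d|\sigma|+\Big|\int\phi\,d\sigma\Big|\Big)\le M\phi(0).\tag{12}$$

*Proof.* The hidden block of $uI-\Theta(t)$ is diagonal with entries at least $p(\lambda_\nu)/\phi_+(\lambda_\nu)>0$. Its Schur complement therefore dominates
$$(u-c_0-\epsilon)I-\frac\epsilon2\Big(\int\phi_+\,d|\sigma|\;I+\varsigma\int\phi_+\,d\sigma\;E\Big).$$
Since $u-c_0=\sqrt{u\ell}-\ell=M\phi_+(0)$, condition (12) makes this matrix positive semidefinite. The same argument applies to $\Theta(t)-\ell I$, using $c_0-\ell=u-\sqrt{u\ell}=M\phi_-(0)$. $\square$

### F.2 An Extremal Measure

In this subsection, $Z$, $a$ and $b(\Lambda')$ denote the map (7), its half-width and its height when $\Lambda$ is replaced by a fixed $\Lambda'\in(0,\Lambda)$.

**Lemma F.2.** *Fix $0<b'<b(\Lambda')$. For each $\Omega\in(\pi/a)\mathbb N$ there is an odd signed measure $\sigma$ on $[-\Lambda',\Lambda']$ with $O(\Omega)$ atoms such that, as $\Omega\to\infty$,*
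$$|\sigma|/\Omega\to\delta_0\ \text{ weakly},\qquad\max_{|t|\le1}|R(t)|=O(e^{-b'\Omega}).$$

*Proof.* Since $\sin(\Omega a)=0$, the function $\cos(\Omega Z)$ is real on $(-1,1)$. It extends by reflection to an even analytic function on $\mathcal D$. Its zeros are simple, and they are the $O(\Omega)$ points $\lambda_\nu$ with $Z(\lambda_\nu)=(\nu+\frac12)\pi/\Omega\in(-a,a)$. Put
$$\sigma_\nu=\frac{(-1)^\nu}{\Omega\,\lambda_\nu^2\,Z'(\lambda_\nu)} .$$
This measure is odd. For $|t|\le1$, the function
$$\lambda\mapsto\frac1{\lambda^2\cos(\Omega Z(\lambda))\,(1-\lambda t)}$$
has residue $t$ at $0$, residue $-\sigma_\nu/(1-\lambda_\nu t)$ at $\lambda_\nu$, and no other pole in $\mathcal D$. Its residues sum to $R(t)$.

Integrate it along the arc $\{\operatorname{Im}Z=b'\}$ joined with its mirror image. This is a fixed closed curve in $\mathcal D$ that surrounds $[-\Lambda',\Lambda']$. On it, $|\cos(\Omega Z)|\ge\sinh(b'\Omega)$, and $|\lambda^2(1-\lambda t)|$ is bounded below uniformly in $t$. This bounds $R$.

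Finally,
$$\frac{|\sigma_\nu|}\Omega=\frac1{\pi^2(\nu+\frac12)^2}\cdot\frac{Z(\lambda_\nu)^2}{\lambda_\nu^2\,Z'(\lambda_\nu)} .$$
The first factors sum to one over $\nu\in\mathbb Z$. The second factor is bounded, because $Z'\ge1$ and $Z(\lambda)/\lambda$ is bounded on $(-\Lambda',\Lambda')$. For each fixed $\nu$, we have $\lambda_\nu\to0$ and the second factor tends to one. Dominated convergence gives the weak limit. $\square$

### F.3 Replacing Hidden Nodes by Observed Nodes

Consider independent copies of the models in F.1, with $r$ hidden nodes in all. Replace a hidden node of precision $\theta(t)$ and coupling vector $f$ by $N$ observed nodes. Give them precision block $\theta(t)I_N$ and coupling matrix $fv^\top$, where $v\in\mathbb R^N$ is a unit vector.

After a rotation, this is the old model together with $N-1$ independent nodes of precision $\theta(t)$. So the spectral bounds are preserved. The new block of $\Delta$ is diagonal and does not depend on $v$ or on the signs, so no differential edge is added. Draw the $r$ vectors $v$ independently and uniformly, once for the whole sample.

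**Lemma F.3.** *Let $N\ge2n+8$. For any sampling times, this replacement increases the TV distance between the data laws of two mixtures over the signs by at most $Crn/\sqrt N$.*

*Proof.* Condition on the times and on the values of all old nodes, including the hidden ones. The $r$ new groups are then independent. In one group, multiply the $i$-th observation by $\sqrt{\theta(t_i)}$. The resulting $N\times n$ matrix has the law of
$$Y=vy^\top+(I-vv^\top)X,$$
where $X$ is standard Gaussian and $y\in\mathbb R^n$ holds the rescaled hidden values. Note that $\mathbb E\|y\|_2^2\le nu/\ell$.

The law of $Y$ is invariant under orthogonal maps acting on the left. Hence the law of $Y$ given $Y^\top Y$ does not depend on $y$. Moreover $Y^\top Y=yy^\top+W$, where $W$ is an $n\times n$ Wishart matrix with $N-1$ degrees of freedom.

Put $k=N-n$. The density of $W$ is proportional to $(\det W)^{(k-2)/2}e^{-\operatorname{tr}W/2}$, and it is continuously differentiable when extended by zero. Its logarithmic derivative in the direction $yy^\top$ is
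$$\frac{k-2}2\,y^\top W^{-1}y-\frac{\|y\|_2^2}2\ \overset{d}{=}\ \frac{\|y\|_2^2}2\Big(\frac{k-2}{\chi_k^2}-1\Big).$$
The bracket has mean zero and variance $2/(k-4)\le4/N$. The $L^1$ distance between a density and a translate is at most the $L^1$ norm of the directional derivative. Therefore $\mathrm{TV}(W+yy^\top,W)\le\|y\|_2^2/\sqrt N$.

Sum over the groups and take expectations. The new data are within TV distance $Crn/\sqrt N$ of the old observed data together with groups generated using $y=0$. Given the times, those groups are independent of the old data and their law does not depend on the signs. The triangle inequality finishes the proof. $\square$

### F.4 Proofs of Theorems 6.3 and 6.4

**Proposition F.4.** *Fix $0<\beta'<\beta$ and let $\epsilon\to0$. There is a model with empty differential graph, and a mixture of models with one edge of slope $\epsilon$ each, whose data laws have TV distance $o(1)$, uniformly over $d\ge2$ and $n\le e^{\beta'/\epsilon}\log d$. If also $n\le d^{1/3}\log d$ and $1/\epsilon=O(\log d)$, both can be replaced by mixtures of models without hidden nodes, with the same edges and slopes.*

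*Proof.* The height $b(\cdot)$ is continuous. So we can choose $M'<M$, $\Lambda'<\Lambda$ and $b'<b(\Lambda')$ with $4M'b'>\beta'$. Apply Lemma F.2 with $\Omega=2M'/\epsilon+O(1)$. Since $\sigma$ is odd and $\phi$ is even, the left side of (12) tends to $M'\phi(0)$. Both models of F.1 are therefore valid for small $\epsilon$. Also
$$n\max|R|^2=O\big(e^{(\beta'-4M'b')/\epsilon}\big)\log d=o(\log d).$$

Take $B=\lfloor d^{1/20}\rfloor$ independent pairs, and fill up to $d$ observed nodes with independent stationary nodes of precision $u$. Let $P_0$ be the data law when all signs are negative. Let $P_i$ be the law when only pair $i$ has a positive sign.

By (11), $K^+(t)$ and $K^-(t)$ have the same eigenvectors. Their eigenvalues are at least $\ell$ and differ by $\epsilon|R(t)|$. For scalar precisions with $\theta<2\theta'$,
$$1+\chi^2\big(\mathcal N(0,1/\theta')\,\|\,\mathcal N(0,1/\theta)\big)=\big(1-(1-\theta/\theta')^2\big)^{-1/2}.$$
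Consequently
$$1+\chi^2(P_i\|P_0)\le\exp\big(2n\epsilon^2\max|R|^2/\ell^2\big)\le d^{\eta},$$
where $\eta\to0$ uniformly. Given the times, the likelihood ratios $dP_i/dP_0$ are independent under $P_0$ and have mean one. Hence, once $\eta\le1/20$,
$$\chi^2\Big(\frac1B\sum_iP_i\,\Big\|\,P_0\Big)\le\frac{d^\eta-1}B\le\frac{20\eta\,d^{1/20}}{B}\le40\eta .$$
This proves the first claim.

For the second claim, note that $d\to\infty$ and that there are $r=O(B/\epsilon)=O(d^{1/20}\log d)$ hidden nodes. Use Lemma F.3 with $N=\lfloor d^{9/10}\rfloor$. The new nodes can take the place of filling nodes, since $2B+rN=o(d)$. The added distance is $O(d^{1/20+1/3-9/20}\log^2d)=o(1)$. $\square$

*Proof of Theorem 6.3.* A successful procedure would force the TV distance in Proposition F.4 to be at least $1/3$. So $n^*>e^{\beta'/\epsilon}\log d$ for every fixed $\beta'<\beta$ and all small $\epsilon$. If $d\ge e^{3\beta/\epsilon}$, the additional conditions of the proposition hold, and the same bound applies to $n_0^*$.

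For the upper bound, $\|A\|_{\rm op}\le u$ shows that every member of $\mathcal G(d,\epsilon)$ has degree at most $\kappa=\lceil u^2/\epsilon^2\rceil$. Take $\xi=2M/\epsilon+2/M$, so that $2\rho<\epsilon$. Declare an edge when $0\notin\mathcal I_{jk}$. This rule is correct on the event of Theorem 6.1. For small $\epsilon$ we obtain
$$n_0^*\le n^*\le C\epsilon^{-14}e^{\beta/\epsilon}\log d.\qquad\square$$

*Proof of Theorem 6.4.* Define $\xi$ by $2b\xi=\log T-4\log\kappa-7\log\log T$. Theorem 6.1 applies for large $T$. Estimate $A_{jk}$ by the midpoint of $\mathcal I_{jk}$ clipped to $[-u,u]$, or by zero if the interval is empty. The risk is at most
$$\rho+2u/T=(2Mb+o(1))/\log T=(\beta/2+o(1))/\log T .$$

For the lower bound, apply Proposition F.4 with $\epsilon=\beta'/\log T$. Its additional conditions hold when $d\ge n^3$. Given any estimator, put $F=\min\{\epsilon,\max_{j\ne k}|\hat A_{jk}|\}$. The loss is at least $F$ when the graph is empty, and at least $\epsilon-F$ when it has an edge of slope $\epsilon$. The two average risks therefore sum to at least $\epsilon(1-\mathrm{TV})$. So the maximum risk is at least $(\beta'/2-o(1))/\log T$. Let $\beta'\uparrow\beta$. $\square$

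### F.5 Proof of Theorem 6.5

We use a case of the Bernstein inequality for rational functions (Borwein and Erdélyi, 1995, Section 7.1). If $\tau_1,\dots,\tau_m\in(-1,1)$ and $h(y)\prod_i(1-\tau_iy)$ is a real polynomial of degree at most $m$, then $|h'(0)|\le m\max_{[-1,1]}|h|$.

Let $t_1,\dots,t_m$ be the prescribed times. Consider the span of the functions $\lambda\mapsto(1-\lambda t_i)^{-1}$ in $C[-\Lambda/2,\Lambda/2]$. After rescaling, the inequality shows that the functional $h\mapsto h'(0)$ has norm at most $2m/\Lambda$ on this span.

By the Hahn–Banach and Riesz theorems, the functional is represented by a signed measure $\sigma$ on $[-\Lambda/2,\Lambda/2]$ of total variation at most $2m/\Lambda$. By Carathéodory's theorem, we may take $\sigma$ to have at most $m+1$ atoms. Applying the representation to $h=(1-\lambda t_i)^{-1}$ gives $R(t_i)=0$ for every $i$.

The functions $\phi_\pm$ are bounded on $[-\Lambda/2,\Lambda/2]$, so (12) holds when $m\epsilon\le c$. Fill up the two models of F.1 with independent stationary nodes. By (11), they have identical observed laws at the prescribed times, but their differential graphs differ. This proves the first claim.

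For the second claim, suppose that $1\le n<c\sqrt{d/m^3}$, and apply Lemma F.3 with $N=\lfloor(d-2)/(m+1)\rfloor$. For small $c$ we have $N\ge2n+8$, and the TV distance is at most $Cn\sqrt{m^3/d}<1/3$. So no procedure succeeds on $\mathcal G_0(d,\epsilon)$. $\square$
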